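# Group Testing with Irregular Random Pools: Optimal Local Inference on Tree-Like Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many tests one-stage Group Testing needs when every item must be inferred in $t$ rounds of message passing. We take $N$ items, a defective probability $p\to0$ and a fixed $t$. Over all locally tree-like pool designs, the optimal number of tests for misclassifying $o(Np)$ items on average is asymptotically $Np|\log p|/C_t$, with $C_t$ given by an explicit formula. Belief Propagation attains it on a random graph with at most $t$ variable degrees and no spatial coupling. We find $C_1=(\log2)^2$ and $C_t=\log2-\kappa/t+o(1/t)$, so irregular degree profiles approach the information theoretic bound. For a bit error $o(p^{1+\xi})$ we determine the same trade-off to within two rounds. On tree-like designs, the number of rounds needed to come within a factor $1+\varepsilon$ of the optimal number of tests has order $1/\varepsilon$, $1/\varepsilon^2$, $\log(1/\varepsilon)$ or $1$, according as $\xi<\log2$, $\xi=\log2$, $\log2<\xi<1$ or $\xi\ge1$. With a thresholded decoder, the upper bounds hold for $p=1/N^\beta$ and every $\beta<1$, including the range where the graphs have many short loops.

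## 1 Introduction

In *Group Testing* (GT) one looks for the defective members of a collection of items, and each measurement tells only whether a chosen pool contains a defective. The problem goes back to blood screening [1]. Its applications and modern theory are reviewed in [2].

We consider the Bernoulli scheme, in which $x_1,\dots,x_N\in\{0,1\}$ are independent and equal one with probability $p$. Each of the $M$ tests returns the OR of its pool, and all pools are fixed in advance. We let $p\to0$, often as $p=1/N^\beta$, where $\beta=0$ means that $N\to\infty$ first. Logarithms are natural and $\ell=|\log p|$.

The *bit error* $E_{bit}$ is the mean fraction of misclassified variables. An algorithm has *accuracy* $\xi\ge0$ if $E_{bit}=o(p^{1+\xi})$. Accuracy $0$ means that errors are rare compared with defectives. Accuracy $(1-\beta)/\beta$ implies *complete detection*, that is, no error at all with high probability.

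Mézard, Tarzia and Toninelli [3] organized inference by distance in the factor graph. A *sure zero*, which belongs to a negative test, is recognized from the tests at distance one. A *sure one*, which shares a positive test only with sure zeros, is recognized from the tests within distance three. Their Easy Algorithm (EA) stops there, while Belief Propagation (BP) looks one shell further at each iteration. They wrote the BP equations for arbitrary degree profiles, but found no asymptotic gain over EA for the regular and Poisson profiles they could analyze. This suggests a question: **what is each additional shell worth, if the pools are designed to exploit it?**

The problem without a limit on the radius is now well understood. With regular variable degrees, EA (also called DD) achieves complete detection with about $\max\{1,(1-\beta)/\beta\}Np\ell/(\log2)^2$ tests [4]. For the regular-Poisson and Poisson-Poisson ensembles, the best polynomial-time guarantee at accuracy $0$ reported in [6] is also $Np\ell/(\log2)^2$ (see also [7]). The information theoretic bound is $Np\ell/\log2$. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [5] determined the optimal threshold for complete detection. They reached it with a spatially coupled design and a decoder whose number of steps grows with $N$. These works do not give the optimal performance at a prescribed radius.

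We answer the question for locally tree-like designs, with no restriction on degrees, degree correlations or spatial structure. We define a constant $C_t(\xi)$ and show that $t$ rounds require $Np\ell/C_t(\xi)$ tests for accuracy $\xi$ (Theorem 1). Any larger prefactor suffices with $t+2$ rounds, and with $t$ rounds if $\xi=0$ (Theorem 2). At accuracy $0$ the optimum is an uncoupled irregular ensemble, so no tree-like spatially coupled design does better at any fixed radius. At the radius of EA, two variable degrees already lower the prefactor from $2.08$ to $1.82$. We then determine how $C_t(\xi)$ approaches its limit (Theorems 3 and 4).

Several ideas are borrowed. Reaching capacity through irregular degrees originates in erasure coding [8]. Decoding stronger classes first is the principle of power allocation for sparse superposition codes [9] and of successive decoding on multiple access channels [10]. Our decoder adapts from [5] a weighted count of unexplained tests, followed by a clean-up. A $1/\varepsilon$ law for the number of iterations was conjectured for codes in [11], and a lower bound of that order was proved for several erasure code ensembles in [12].

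Sec. 2 defines $C_t(\xi)$. Sec. 3 contains the lower bound and Sec. 4 the algorithms. In Sec. 5 we optimize the pools, and in Sec. 6 we discuss what remains open.

## 2 Pool design: tree-like graphs and load vectors

A design is a bipartite graph of variables $i,j,\dots$ and tests $a,b,\dots$, possibly random but independent of $x$. We identify a test with its pool.

In a *$t$-round algorithm*, the estimate of $x_i$ is any function of the whole graph and of the outcomes of the tests within distance $2t-1$ of $i$. Randomization is allowed. Thus EA has two rounds.

A sequence of designs is *$t$-tree-like* if the mean fraction of variables whose ball of radius $2t$ is not a tree tends to zero. When this ball is a tree, $t$ parallel iterations of BP started from the prior compute the exact posterior of $x_i$ given the tests in the ball. Thresholding it at $1/2$ is then the best $t$-round estimate.

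A *load vector* is a nonzero $\alpha\in[0,\infty)^t$. It describes a test containing $\alpha_s/p$ variables that are to be decided in round $s$. We set
$$A=\sum_s\alpha_s,\qquad v_s=\alpha_1+\dots+\alpha_{s-1},\qquad \psi(u)=-\log(1-e^{-u}),$$
and
$$I_s(\alpha)=\alpha_se^{-v_s}\psi(A-v_s),\qquad J_s(\alpha)=\alpha_s\psi(A),\tag{1}$$
both being zero if $\alpha_s=0$.

To interpret (1), take a defective of round $s$ in such a test. With probability about $e^{-v_s}$ no earlier defective explains the test, which then supplies a log-likelihood ratio $\psi(A-v_s)$. With probability about $e^{-\psi(A)}$ the test contains another defective, which hides the first one from every algorithm.

For a finitely supported law $\mu$ on load vectors, with average $\langle\cdot\rangle$, let
$$R_s=\min\{\langle I_s\rangle,\langle J_s\rangle/\xi\},\qquad R(\mu,\xi)=\sum_{s=1}^tR_s,\qquad C_t(\xi)=\sup_\mu R(\mu,\xi).\tag{2}$$
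For $\xi=0$ we put $R_s=\langle I_s\rangle$. Then $R$ is linear in $\mu$, so a single load vector suffices:
$$C_t:=C_t(0)=\sup_\alpha\sum_{s=1}^t\alpha_se^{-v_s}\psi(A-v_s).\tag{3}$$
In particular $C_1=\max_AA\psi(A)=(\log2)^2$, the constant of [3]. Appending zero loads shows that $C_t(\xi)$ is nondecreasing in $t$.

## 3 Local inference: lower bound on the number of tests

**Theorem 1.** *Fix $t\ge1$ and $\xi\ge0$, and let $p\to0$ with $N=N(p)$ arbitrary. If a $t$-round algorithm has accuracy $\xi$ on $t$-tree-like designs with $M=M(p)$ tests, then*
$$\liminf\frac{M}{Np\ell}\ge\frac1{C_t(\xi)}.$$

By Markov's inequality we may fix a realization of the graph. We may also assume that no test is empty and that $M=O(Np\ell)$. The proof extracts from the graph a deterministic schedule that no algorithm can outrun.

### 3.1 Peeling the graph

Fix $\gamma\in(0,1/2)$ and put $\eta=\gamma^2/2$. For $v\ge0$ and $u>0$ define
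$$f_\gamma(v,u)=\frac1\gamma\log\Big[1+e^{-v}\big(e^{\gamma\psi((1-\gamma)u)}-1\big)\Big].$$
Jensen's inequality and monotonicity give $e^{-v}\psi(u)\le f_\gamma(v,u)\le\psi(u/2)$. Moreover
$$\omega(\gamma):=\sup_{v,u}\,u\big[f_\gamma(v,u)-e^{-v}\psi(u)\big]\to0\quad\text{as }\gamma\to0.\tag{4}$$
Indeed, $u\psi(u/2)$ vanishes at $0$ and at $\infty$, and the convergence is uniform for $u$ in a compact subset of $(0,\infty)$ and $e^{-v}\in[0,1]$.

We define sets of variables $\emptyset=D_0\subset D_1\subset\dots\subset D_t$. Given $D_{s-1}$, let
$$v_{a,s}=p\,|a\cap D_{s-1}|,\qquad u_{a,s}=p\,|a\setminus D_{s-1}|.$$
A variable $j\notin D_{s-1}$ enters $D_s$ if either

- (i) $u_{a,s}<p^{\eta/2}$ for some $a\ni j$, or
- (ii) $\sum_{a\ni j}f_\gamma(v_{a,s},u_{a,s})\ge(1-\gamma)\ell$.

Each test brings in variables through (i) at most once. So rule (i) accounts for at most $Mp^{\eta/2-1}=o(N)$ variables.

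### 3.2 Variables that are out of reach

**Lemma.** *Let $p$ be small enough in terms of $\gamma$. If $i\notin D_t$ and its ball of radius $2t$ is a tree, every $t$-round algorithm errs at $i$ with probability at least $p(1-p^\eta)$.*

*Proof.* Root the ball at $i$. For a variable $j$ at depth $2(t-s)$, let $h_j$ be the probability that $x_j=1$ given the outcomes of the tests below $j$ in the ball. Then $\mathbb Eh_j=p$. We prove by induction on $s$ that
$$j\notin D_s\quad\Longrightarrow\quad\mathbb Eh_j^2\le p^{1+\eta}.\tag{5}$$
For $s=0$ this holds because $h_j=p$.

Let $s\ge1$ and $j\notin D_s$. Reveal in addition the values of the grandchildren of $j$ that lie in $D_{s-1}$. The new posterior $h'$ of $x_j$ satisfies $\mathbb Eh_j^2\le\mathbb Eh'^2$. On the event $x_j=1$,
$$h'=\frac{pY}{1-p+pY},\qquad Y=\prod_aY_a,$$
where $a$ runs over the children of $j$. Here $Y_a=1$ if $a$ contains a revealed one. Otherwise
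$$Y_a=\Big(1-\prod_k(1-h_k)\Big)^{-1}\le e^{\psi(S_a)},\qquad S_a=\sum_kh_k,$$
where $k$ runs over the children of $a$ outside $D_{s-1}$. The data defining $Y_a$ and $S_a$ are independent for different $a$, and independent of $x_j$.

Write $u=u_{a,s}$ and $v=v_{a,s}$. Since $j\notin D_s$, we have $u\ge p^{\eta/2}$. The sum $S_a$ has mean $u-p$, and by induction its terms have total second moment $\sigma^2\le up^\eta$. For independent nonnegative terms, the lower tail bound [15]
$$\mathbb P(S_a\le\mathbb ES_a-y)\le e^{-y^2/(2\sigma^2)}$$
follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Taking $y=\gamma u-p\ge\gamma u/2$ gives
$$\mathbb P\big(S_a<(1-\gamma)u\big)\le\exp(-\gamma^2up^{-\eta}/8)\le pe^{-u}.$$

Call $a$ *bad* if it contains no revealed one and $S_a<(1-\gamma)u$. These two events are independent, and the first has probability $(1-p)^{v/p}\le e^{-v}$. Using $e^{-u}\le\psi(u)$, we obtain
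$$\mathbb P(a\text{ bad})\le pf_\gamma(v,u),\qquad\mathbb E\big[Y_a^\gamma;\ a\text{ not bad}\big]\le e^{\gamma f_\gamma(v,u)}.$$
Since (ii) fails at $j$, the values $f_\gamma(v,u)$ sum to less than $(1-\gamma)\ell$ over the children of $j$. Also $h'\le\min\{1,2pY\}\le2(pY)^\gamma$. Therefore
$$\mathbb Eh'^2=p\,\mathbb E[h'\mid x_j=1]\le p\big(p\ell+2p^\gamma e^{\gamma(1-\gamma)\ell}\big)=p\big(p\ell+2p^{\gamma^2}\big)\le p^{1+\eta}.$$
This proves (5). At the root, the error probability is at least $\mathbb E\min\{h_i,1-h_i\}\ge\mathbb E[h_i(1-h_i)]\ge p-p^{1+\eta}$. ∎

### 3.3 Counting the tests

Since $E_{bit}=o(p)$, the lemma shows that all but $o(N)$ variables lie in $D_t$.

A second constraint comes from the correlation argument of [13, 14]. If every test of $i$ contains another defective, flipping $x_i$ changes no outcome. The conditional error probability at $i$ is then at least $p$. By the Harris–FKG inequality, this event has probability at least $e^{-y_i}$, where
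$$y_i=\sum_{a\ni i}\psi\big(p(|a|-1)\big).$$
Accuracy $\xi$ thus forces $y_i\ge\xi\ell$ for all but $o(N)$ variables.

Let $N_s$ count the variables of $D_s\setminus D_{s-1}$ that did not enter through (i) and have $y_i\ge\xi\ell$. Then $\sum_sN_s=N-o(N)$. Every test of such a variable has $p|a|\ge p^{\eta/2}$, and so $\psi(p(|a|-1))\le f_\gamma(0,p|a|)$.

Give test $a$ the load vector
$$\alpha^a_s=p\,|a\cap(D_s\setminus D_{s-1})|\quad(s<t),\qquad\alpha_t^a=p\,|a\setminus D_{t-1}|.$$
It has $v_s=v_{a,s}$ and $A-v_s=u_{a,s}\ge\alpha_s^a$. Sum condition (ii), and then the bound $y_i\ge\xi\ell$, over the variables counted by $N_s$. By (4),
$$(1-\gamma)p\ell N_s\le\sum_a\big[I_s(\alpha^a)+\omega(\gamma)\big],\qquad\xi p\ell N_s\le\sum_a\big[J_s(\alpha^a)+\omega(\gamma)\big].$$
Taking for $\mu$ the empirical law of the $\alpha^a$ and summing over $s$ gives
$$(1-\gamma-o(1))\,Np\ell\le M\big[C_t(\xi)+O_{t,\xi}(\omega(\gamma))\big].$$
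Theorem 1 follows on letting $p\to0$ and then $\gamma\to0$. ∎

For comparison, set
$$C_\infty(\xi)=\min\{\log2,\ (\log2)^2/\xi\}.$$
For *any* design and algorithm, accuracy $\xi$ requires $M\ge(1-o(1))Np\ell/C_\infty(\xi)$. The first term comes from Fano's inequality, $M\log2\ge N[H(p)-H(E_{bit})]$, where $H$ is the binary entropy. The second comes from summing $y_i\ge\xi\ell$ as above and using $A\psi(A)\le(\log2)^2$, which needs neither locality nor the absence of loops.

## 4 One-stage algorithms

### 4.1 Pool design

Fix $t$, $\xi$ and a law $\mu$ giving weights $\mu_\tau>0$ to finitely many load vectors $\alpha^\tau$. Write $R=R(\mu,\xi)$ and fix $c>1/R$.

Split the variables into classes of sizes $n_sN+O(1)$, where $n_s=R_s/R$. A class with $n_s=0$ has zero load in every $\alpha^\tau$ and is left empty. Create $M_\tau$ tests of type $\tau$, and let each variable of class $s$ make $L_{s\tau}$ independent uniform *choices* among them, where
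$$M_\tau=\lfloor c\mu_\tau Np\ell\rfloor,\qquad L_{s\tau}=\lfloor c\mu_\tau\alpha_s^\tau\ell/n_s\rfloor.\tag{6}$$
A variable belongs to the tests it chose. Choices are always counted with multiplicity. The total number of tests is $M\le cNp\ell$.

When $\mu$ is a point mass, all tests are exchangeable and we call the design *uncoupled*. As $N\to\infty$ at fixed $p$, its degree profiles in the notation of [3] are
$$\Lambda(x)=\sum_sn_sx^{L_s},\qquad P(x)=e^{K(x-1)},$$
with $K\sim A/p$ for small $p$.

### 4.2 Threshold Algorithm (TA)

Fix a small $\delta>0$ with $1+3\delta<cR$. A choice of type $\tau$ made by a variable of class $s$ has weight $g_{s\tau}=\psi(A^\tau-v_s^\tau)$. Initially no variable is *accepted*. A positive test is *unexplained* if it contains no accepted variable.

- **Round $s\le t$.** Accept each variable of class $s$ whose tests are all positive and whose unexplained choices have total weight at least $(1+\delta)\ell$.
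- **Round $t+1$.** Accept also each variable with at least $\delta\ell$ unexplained choices.
- **Round $t+2$.** Keep an accepted variable only if it is the sole accepted member of some positive test.

The estimate is the indicator of the accepted set. After $r$ rounds this is an $r$-round algorithm, and each round takes time linear in the size of the graph.

**Theorem 2.** *Let $\beta\in[0,1)$, $c>1/R(\mu,\xi)$, and let $\delta$ be small enough. On the design (6), TA has accuracy $0$ after $t$ rounds and accuracy $\xi$ after $t+2$ rounds. There is $\beta_0(t,\xi)>0$ such that, for $\beta<\beta_0$, the design is $(t+2)$-tree-like and both conclusions also hold for BP.*

We first analyze TA for $p=N^{-\beta+o(1)}$ with $\beta\in(0,1)$. No assumption on loops is needed here. We call an event *overwhelming* if its complement has probability smaller than every negative power of $N$. Such complements contribute negligibly to $E_{bit}$.

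*The defectives.* Expose $x$ and the choices of the defectives. Overwhelmingly, the defectives of class $s$ make $(\alpha_s^\tau+o(1))M_\tau$ choices of type $\tau$. By the bounded differences inequality it is also overwhelming that, among the tests of type $\tau$, a fraction $e^{-v_s^\tau}+o(1)$ contain no defective of class less than $s$, and a fraction $e^{-A^\tau}+o(1)$ are negative.

Call a defective of class $s$ *typical* if its choices containing no defective of an earlier class have total weight at least $(1+2\delta)\ell$. Given the earlier classes, this weight is a sum of $O(\ell)$ independent bounded terms. Its mean is
$$\big(c\langle I_s\rangle/n_s+o(1)\big)\ell\ge(cR-o(1))\ell.$$
By Chebyshev's inequality each defective of class $s$ is atypical with conditional probability $O(1/\ell)$, independently of the others. So, overwhelmingly, there are $O(Np/\ell)$ atypical defectives, and they meet $o(M)$ tests.

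For $1\le s\le t+1$, let $W_s$ be the set of positive tests with no typical defective of class less than $s$. Its density in type $\tau$ is
$$e^{-v_s^\tau}-e^{-A^\tau}+o(1),\qquad\text{where }v^\tau_{t+1}=A^\tau.\tag{7}$$
Condition on data for which these estimates hold. The choices of the non-defectives are still independent and uniform.

*The non-defectives.* For a non-defective $j$ of class $s$, let $Z_j$ be the weight of its choices in $W_s$. Call $j$ *suspect* if all its tests are positive and $Z_j\ge(1+\delta)\ell$. By (7), each choice contributes to $\mathbb E[e^{Z_j};\text{ all tests of }j\text{ positive}]$ a factor
$$1-e^{-v}+\frac{e^{-v}-e^{-A}}{1-e^{-(A-v)}}+o(1)=1+o(1),\tag{8}$$
where $v=v_s^\tau$ and $A=A^\tau$. There are $O(\ell)$ factors. By Markov's inequality, $j$ is suspect with probability at most $p^{1+\delta-o(1)}$.

We next show that suspects cannot gather around a defective $i$. Let $X_{ij}$ count the choices of $j$ that fall in tests of $i$, and let $X_i$ be the sum of $X_{ij}$ over the suspects $j$. Put $\zeta=N^{\nu}$ with $0<\nu<\min\{\beta\delta,1-\beta\}$. Inserting $\zeta^{X_{ij}}$ into the expectation above increases each factor (8) by $O(\zeta\ell/M)=O(\zeta/(Np))$. Hence
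$$\mathbb E\big[\zeta^{X_{ij}}-1;\ j\text{ suspect}\big]\le p^{1+\delta-o(1)}\frac{\zeta\ell}{Np}.$$
Independence over $j$ gives $\mathbb E\zeta^{X_i}\le\exp(\zeta p^{\delta-o(1)})\le e$. So, overwhelmingly, $X_i\le\sqrt\ell$ for every defective $i$.

A union bound also shows that, overwhelmingly, no variable chooses the same test more than $\ell^{1/4}$ times. Thus
$$\text{each defective has at most }\ell^{3/4}\text{ choices that contain a suspect.}\tag{9}$$

*The first $t$ rounds.* We claim that round $s$ accepts every typical defective of class $s$, and accepts no non-defective other than suspects. Suppose this holds for the earlier rounds. Then every unexplained test lies in $W_s$, which gives the second assertion. By (9), the unexplained choices of a typical defective have weight at least $(1+2\delta)\ell-O(\ell^{3/4})$, which gives the first.

After round $t$ the errors are therefore confined to atypical defectives and suspects. Their mean number is $o(Np)$.

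*The last two rounds.* The tests still unexplained lie in $W_{t+1}$, which has density $o(1)$. A non-defective makes $\delta\ell$ choices there with probability at most $2^{O(\ell)}(o(1))^{\delta\ell}$. Since $\ell\sim\beta\log N$, round $t+1$ overwhelmingly accepts no further non-defective.

Call a defective *visible* if at least $2\delta\ell$ of its choices contain no other defective. By (9), at least $\delta\ell$ of these contain no suspect either. A visible defective is thus accepted by round $t+1$ and kept in round $t+2$.

A non-defective that is kept must be a suspect. It must also share a test with an unaccepted defective, which is necessarily invisible. The final number of errors is therefore at most $1+\sqrt\ell$ times the number of invisible defectives.

To bound this number, choose $\xi'$ with $\xi<\xi'<\min_sc\langle J_s\rangle/n_s$, which is possible because $cR>1$. Expose the choices of a given defective of class $s$ last. For any $\lambda>0$, and up to a negligible term, it is invisible with probability at most
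$$e^{2\lambda\delta\ell}\prod_\tau\big(1-e^{-A^\tau}+e^{-\lambda}+o(1)\big)^{L_{s\tau}}.$$
We have $\sum_\tau L_{s\tau}\psi(A^\tau)\sim c\langle J_s\rangle\ell/n_s$. Taking $\lambda$ large and then $\delta$ small therefore makes this probability at most $p^{\xi'}$. Hence $E_{bit}=O(\sqrt\ell\,p^{1+\xi'})=o(p^{1+\xi})$.

### 4.3 Belief Propagation and the case $\beta=0$

The ball of radius $2t+4$ around a uniform variable has size with second moment at most $p^{-O(t)}$. The usual breadth-first exploration couples this ball, with its classes and types, to a branching process whose law does not depend on $N$. In that process a test of type $\tau$ has a Poisson number of children of class $s$, with mean $n_sL_{s\tau}/(c\mu_\tau p\ell)$. The coupling fails with probability at most $p^{-b}/N$, for some $b=b(t)$.

Set $\beta_0=1/(b+1+\xi)$. For $\beta<\beta_0$ the failure probability is $o(p^{1+\xi})$. Up to this error, TA has the same bit error at $\beta=0$ as at $\beta=\beta_0/2$, a case treated above. Finally, BP does at least as well as TA at every variable whose ball is a tree. This proves Theorem 2. ∎

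Theorems 1 and 2 and formula (3) answer our question at accuracy $0$.

**Corollary 1.** *Over all $t$-tree-like designs and all $t$-round algorithms of accuracy $0$, the infimum of $\limsup M/(Np\ell)$ equals $1/C_t$. It is approached by BP on uncoupled designs with at most $t$ variable degrees.*

## 5 Optimal strategy

### 5.1 Degree profiles that approach the information theoretic bound

For $0\le v<A$ and $u=A-v$, let
$$F_A(v)=e^{-v}\psi(u)=e^{-A}\sum_{k\ge1}\frac{e^{-(k-1)u}}k,$$
so that $I_s=\alpha_sF_A(v_s)$ and $J_s=\alpha_sF_A(0)$. The series shows that $F_A$ and $F_A'$ are increasing, and that
$$\frac{e^{-2A}}2\le\frac{e^{-A}}{2(e^u-1)}\le F_A'(v)\le\frac{e^{-A}}{e^u-1}\le\frac{\psi(A)}u.\tag{10}$$

Substituting $z=e^{-u}$ and using $(H(z)/z)'=\log(1-z)/z^2$ gives $\int_0^AF_A=H(e^{-A})$. This is the chain rule for the entropy of one test. Since $\sum_sI_s$ is a left Riemann sum of $F_A$,
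$$\sum_sI_s=H(e^{-A})-\sum_s\Delta_s,\qquad\Delta_s=\int_{v_s}^{v_{s+1}}F_A'(v)(v_{s+1}-v)\,dv.\tag{11}$$
Monotonicity of $F_A'$ yields
$$\frac12F_A'(v_s)\alpha_s^2\le\Delta_s\le\frac12\Big(\int_{v_s}^{v_{s+1}}\sqrt{F_A'}\Big)^2.\tag{12}$$
Write $F=F_{\log2}$, and set
$$Q=\int_0^{\log2}\sqrt{F'},\qquad\kappa=Q^2/2\approx0.49.$$

**Theorem 3.** *For all $t$ we have $\log2-\kappa/t\le C_t\le\log2$. As $t\to\infty$,*
$$C_t=\log2-\kappa/t+o(1/t).$$

*Proof.* The upper bound follows from (11). For the lower bound, take $A=\log2$ and cut $[0,A]$ into $t$ intervals on each of which $\sqrt{F'}$ has integral $Q/t$. Then (12) gives $\sum_s\Delta_s\le\kappa/t$.

Now take load vectors within $o(1/t)$ of optimal. By (10)–(12), they satisfy $A\to\log2$ and $\max_s\alpha_s\to0$. By (12) and Cauchy–Schwarz,
$$\sum_s\Delta_s\ge\frac1{2t}\Big(\sum_s\alpha_s\sqrt{F_A'(v_s)}\Big)^2.$$
The Riemann sum on the right has lower limit at least $Q$, as one sees by restricting it to compact subintervals of $[0,\log2)$. ∎

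The limiting profile of this construction is explicit. By (6), class $s$ has degree about $cR\,\ell/F(v_s)$ and relative size $\alpha_sF(v_s)/R$. As $t\to\infty$ and $cR\to1$, the degrees become
$$L(z)=\frac{2z\,|\log p|}{|\log(1-z)|},\qquad z\in[\tfrac12,1]\ \text{ having density }\ \frac{|\log(1-z)|}{2z^2\log2}.$$

For $t=2$, the vector $\alpha=(\log2-0.2,\ 0.2)$ gives $C_2>0.55$. About $62\%$ of the variables then have degree $1.44\,\ell$, and the others have degree $0.96\,\ell$.

### 5.2 Phase transitions in the number of rounds

**Theorem 4.** *For fixed $\xi$, as $t\to\infty$,*
$$C_\infty(\xi)-C_t(\xi)=\begin{cases}\Theta(1/t)&\text{if }0\le\xi<\log2,\\ \Theta(1/\sqrt t)&\text{if }\xi=\log2,\\ e^{-\Theta(t)}&\text{if }\log2<\xi<1,\\0&\text{if }\xi\ge1.\end{cases}$$

*Proof.* We have $C_t(\xi)\le C_\infty(\xi)$, because $\sum_sI_s\le\log2$ and $\sum_sJ_s\le(\log2)^2$. For $\xi\ge1$, equality holds already with $t=1$ and $A=\log2$. The case $\xi=0$ is Theorem 3.

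**Lower bounds on the gap.** For $\xi<\log2$, use $C_t(\xi)\le C_t$. For $\xi\ge\log2$ and any $\mu$, the gap $G=C_\infty(\xi)-R(\mu,\xi)$ equals
$$G=\langle d(A)\rangle+\sum_s\big(\langle J_s\rangle/\xi-\langle I_s\rangle\big)_+,\qquad d(A)=\frac{(\log2)^2-A\psi(A)}\xi\ge0.\tag{13}$$

*Case $\log2<\xi<1$.* By (10),
$$I_s-J_s\le\alpha_sv_sF_A'(v_s)\le v_s\psi(A)=J_1+\dots+J_{s-1}.$$
With $V_s=\langle J_1+\dots+J_s\rangle$, this gives $\langle I_s\rangle\le V_s$. Then (13) implies $V_s-V_{s-1}\le\xi(V_s+G)$, that is,
$$(1-\xi)(V_s+G)\le V_{s-1}+G.$$
Since $V_0=0$ and $V_t+G\ge(\log2)^2$, we obtain $G\ge(\log2)^2(1-\xi)^t$.

*Case $\xi=\log2$.* Let $\Phi_A(v)=v\psi(A)/\xi-\int_0^vF_A$. It satisfies $\Phi_A(0)=0$, $\Phi_A(A)\ge-d(A)$ and $\Phi_A''\le-e^{-2A}/2$. Hence
$$\tfrac14e^{-2A}v_s(A-v_s)-d(A)\le\Phi_A(v_s)\le\sum_{s'<s}(J_{s'}/\xi-I_{s'}).$$
Averaging, applying (13) and summing over $s$ gives
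$$\Big\langle e^{-2A}\sum_{s=1}^tv_s(A-v_s)\Big\rangle\le4tG.\tag{14}$$
On the other hand, (10)–(12) give
$$G\ge\Big\langle\log2-H(e^{-A})+\tfrac14e^{-2A}\sum_s\alpha_s^2\Big\rangle.$$

We may assume that $G$ is small. By Markov's inequality, with $\mu$-probability at least $1/2$ we then have $A\in[1/2,1]$ and $\sum_s\alpha_s^2=O(G)$. For such a vector, the indices with $v_s\in[A/4,3A/4]$ carry a total load of at least $A/2-\max_s\alpha_s\ge1/8$. By Cauchy–Schwarz there are $\Omega(1/G)$ of them. So the left side of (14) is $\Omega(1/G)$, and $G=\Omega(t^{-1/2})$.

**Upper bounds on the gap.** All tests will have $A=\log2$, so that $J_s/\xi=r\alpha_s$ with $r=\log2/\xi$.

Take the vector constructed in Theorem 3 with $w$ classes. Write $b_j$ for its loads and $e_j$ for its values of $I_j$. Then $\sum_jb_j=\log2$, $\sum_je_j\ge\log2-\kappa/w$, and $e_j/b_j$ increases with $j$. Its $k$-th *shift*, for $0\le k\le t-w$, has $\alpha_{k+j}=b_j$ and all other loads zero.

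*Case $\xi=\log2$, so $r=1$.* Give all shifts equal weight. Each class with $w\le s\le t-w+1$ has $R_s=\sum_je_j/(t-w+1)$. The gap is $O(w/t+1/w)$, and we take $w=\lfloor\sqrt t\rfloor$.

*Case $\log2<\xi<1$, so $r<1$.* Fix $w$ large, and then $\theta>1$ close to one, so that
$$\sum_{j=1}^w\theta^{-j}(e_j-rb_j)>0.$$
The terms change sign at most once, from negative to positive. So every final segment of this sum is nonnegative.

Give shift $k$ a weight proportional to $\theta^k$. For $s\ge w$, the difference $\langle I_s\rangle-r\langle\alpha_s\rangle$ is a positive multiple of a final segment, and hence $R_s=r\langle\alpha_s\rangle$. The classes $s<w$ carry a mean load $O(\theta^{-t})$. Thus $R\ge r\log2-O(\theta^{-t})$, and $r\log2=C_\infty(\xi)$.

*Case $0<\xi<\log2$, so $r>1$.* Define $v(x)$ for $x\in[0,1]$ by $\int_0^{v(x)}\sqrt{F'}=Qx$, and put
$$\rho(x)=v'(x),\qquad\iota(x)=v'(x)F(v(x)).$$
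By (10), both functions extend continuously to $[0,1]$. Both have integral $\log2$. By (12), a class occupying an interval $X\subset[0,1]$ has
$$\alpha_s=\int_X\rho,\qquad\int_X\iota-\kappa|X|^2\le I_s\le\int_X\iota.\tag{15}$$

Since $\int_0^1(\iota-r\rho)<0$, we can fix $w$ large, and then $\theta<1$ close to one, so that
$$\sum_{j=0}^{w-1}\theta^{-j}(\iota-r\rho)\Big(\frac{j+\phi}w\Big)\le0\quad\text{for all }\phi\in[0,1).\tag{16}$$
The terms again change sign at most once, from negative to positive. So every initial segment of (16) is nonpositive too.

Let $T$ be large and $n=\lceil\log T/|\log\theta|\rceil$. For $0\le m<n$, cut $[m,m+1]$ into $\lceil T\theta^{m/2}\rceil$ equal cells, and add a last cell $[n,n+w]$. These $O(T)$ cells, in order, index the classes. For $0\le k<n$, type $k$ has weight $\mu_k$ proportional to $\theta^k$. In this type, class $s$ occupies the set of $x\in[0,1]$ such that $k+wx$ lies in cell $s$.

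By (15), $\langle I_s\rangle-r\langle\alpha_s\rangle$ is at most the integral over cell $s$ of
$$y\mapsto\frac1w\sum_{k:\ 0\le y-k<w}\mu_k\,(\iota-r\rho)\Big(\frac{y-k}w\Big).$$
For $y<n$ this is a positive multiple of an initial segment of (16). Hence $R_s=\langle I_s\rangle$ for every class but the last.

The last class involves only types of total weight $O(\theta^n)=O(1/T)$. On the other cells, type $k$ loses $O(\theta^{-k/2}/T)$ in (15). Since $\mu_k\le\theta^k$, this loss averages to $O(1/T)$. Thus $R\ge\log2-O(1/T)$ with $O(T)$ classes, and monotonicity in $t$ completes the proof. ∎

Let $t(\varepsilon,\xi)$ be the least $t$ for which $t$ rounds of BP reach accuracy $\xi$ on some $t$-tree-like designs with $M\le(1+\varepsilon)Np\ell/C_\infty(\xi)$. Theorems 1–4 determine its behaviour.

**Corollary 2.** *For fixed $\xi$, as $\varepsilon\to0$:*

| Accuracy | $t(\varepsilon,\xi)$ |
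|---|---|
| $\xi=0$ | $(1+o(1))\,\kappa/(\varepsilon\log2)$ |
| $0<\xi<\log2$ | $\Theta(1/\varepsilon)$ |
| $\xi=\log2$ | $\Theta(1/\varepsilon^2)$ |
| $\log2<\xi<1$ | $\Theta(\log(1/\varepsilon))$ |
| $\xi\ge1$ | at most $3$ |

Inference is slowest exactly where the two terms defining $C_\infty(\xi)$ coincide.

### 5.3 Complete detection for $p=1/N^\beta$

Let $\beta\in(0,1)$ and $\xi=(1-\beta)/\beta$. Then $Np\ell/C_\infty(\xi)$ is the optimal threshold of [5], where the number of defectives is fixed. By Theorems 2 and 4, TA achieves complete detection with $1+\varepsilon$ times this many tests, in a number of rounds that does not depend on $N$. The following numbers suffice:

- $3$ rounds for $\beta\le1/2$;
- $O(\log(1/\varepsilon))$ rounds for $1/2<\beta<1/(1+\log2)$;
- $O(1/\varepsilon^2)$ rounds for $\beta=1/(1+\log2)$;
- $O(1/\varepsilon)$ rounds for larger $\beta$.

For $\beta>1/2$ these designs use several test types, which is a form of spatial coupling. Uncoupled designs also give a gain. Applying Theorem 2 to a single fine partition of $[0,\log2]$ gives complete detection whenever
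$$c>\Big(\int_0^{\log2}\min\Big\{F(v),\frac{\beta\log2}{1-\beta}\Big\}\,dv\Big)^{-1}.\tag{17}$$
Since $F$ increases from $F(0)=\log2$, the right side is below the EA value $(\log2)^{-2}$ for every $\beta>1/2$. It tends to $1/\log2$ as $\beta\to1$. At $\beta=2/3$, the value simulated in [3], it is about $1.52$, against $2.08$ for EA on regular pools and $1.44$ for the information theoretic bound.

## 6 Perspectives

Our lower bounds on the number of rounds are proved only for tree-like designs. Some hypothesis on loops is natural, because otherwise a ball of small radius may contain the whole graph. In particular, the round counts of Sec. 5.3 are upper bounds. We have not shown that BP needs that many rounds on the loopy graphs arising at large $\beta$.

For $\xi>0$, two rounds separate Theorems 1 and 2, and it would be interesting to know whether they can be saved. We also do not know whether (17) is the best value that efficient algorithms can reach on uncoupled pools.

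Finally, the identity $\int_0^AF_A=H(e^{-A})$ is a chain rule and so has a counterpart for faulty tests. This suggests that irregular profiles may be useful in the noisy setting as well.
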